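# A short proof of a corrected variance expansion in adaptive location estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 1 of Mammen and Park (1997) gives the second order variance and the limit law of a stochastic approximation to a kernel based adaptive location estimate. We derive an exact formula for this variance from the symmetry of the errors. For smooth densities with exponential tails, it leads to a short proof of the expansion, provided that the bandwidths $g,h$ are small compared with a negative power of $|\log s|$, where $s$ is the trimming constant. The expansion has one term more than the published one. This term is negligible if $nhs\to\infty$, and asymptotic normality follows if also $ng^3/|\log s|\to\infty$. The rates recommended by Mammen and Park meet all these conditions. Examples with normal errors show that their theorem is false without additional conditions.

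*AMS Classification:* 62G05; 62G20

*Keywords:* Adaptive estimation; Bandwidth; Second order variance; Sign symmetry; Trimming

## 1. Introduction

Let $X_i=\theta+\varepsilon_i$ $(1\le i\le n)$, where the errors are independent with an unknown symmetric density $f$. An adaptive estimate of $\theta$ attains the asymptotic variance $I^{-1}$, where $I=\int\psi^2f$ and $\psi=-f'/f$. A standard construction takes one Newton step with a kernel estimate of $\psi$. It uses a bandwidth $g$ for $f'$, a bandwidth $h$ for $f$, and a constant $s>0$ added to the denominator.

Mammen and Park (1997), henceforth MP, base their choice of these parameters on an approximation $\hat\theta_n^{\rm APPR}$ to such an estimate. Their main result, Theorem 1, states that $\hat\theta_n^{\rm APPR}$ is unbiased and asymptotically normal, and expands its variance to second order. Their method requires the variances and covariances of two double sums and a triple sum. It also expands a normalizing constant up to order $g^4$, using five derivatives of $f$, after which the $g^2$ terms cancel. Two of the calculations are written out in their paper. We know of no other proof.

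Two observations remove most of this work. First, $\hat\theta_n^{\rm APPR}-\theta$ is a sum of $n$ terms of which the $i$th is odd in $\varepsilon_i$ and even in every other error. The terms are therefore exactly orthogonal, and the variance can be written down for every $n$. Second, the leading part of the variance has the form $\|a\|^2/\langle a,b\rangle^2$. Pythagoras' theorem then displays the $g^4$ term as a squared distance. No fourth order expansion is needed, and three derivatives of $f$ suffice.

The exact formula also shows that the theorem cannot be proved literally as printed, because its hypotheses do not relate $s$ to $n$, $g$ and $h$. We prove unbiasedness without any such relation. We prove the other two assertions, with the published constants, under three additional rate conditions that the parameters recommended by MP satisfy. Counterexamples show that none of the three can simply be deleted. These remarks concern the 1997 text. We have not been able to consult the one-page erratum (Mammen and Park, 1998). Theorem 2 of MP, on the distance between $\hat\theta_n^{\rm APPR}$ and the feasible estimate, is neither used nor treated here.

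Our tools are classical. Antisymmetric score estimates appear in Stone (1975) and Bickel (1982), and van der Vaart (1998, Section 25.8) uses the independence of signs and absolute values in the first order theory. Within one summand we use the decomposition of Hoeffding (1948). Dalalyan, Golubev and Tsybakov (2006, Section 2) separate even and odd parts in a white noise version of the problem, where a similar cancellation of bias terms occurs. Linton and Xiao (2001) give related expansions for regression.

Section 2 lists the assumptions. The results are stated in Section 3 and the counterexamples in Section 4. All proofs are in Section 5.

## 2. Assumptions

(A.1) The errors $\varepsilon_i=X_i-\theta$ are independent with a common even density $f$.

(A.2) The density has three derivatives. For some $C_0,C_1,C_3>0$ and $C_2\ge0$, and all $x$,
$$f(x)\le C_0e^{-C_1|x|},\qquad |f^{(k)}(x)|\le C_3(1+|x|^{C_2})f(x)\quad(k=1,2,3).$$

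(A.3) The kernel $K$ is an even, continuously differentiable density that vanishes outside an interval $[-\kappa,\kappa]$.

(A.4) The positive sequences $s,g,h$ tend to zero, and $(g+h)|\log s|^{C_2}\to0$.

By (A.2) and Gronwall's inequality, $f$ has no zeros, and $0<I<\infty$. Assumptions (A.1)–(A.3) are weaker than their counterparts in MP. In place of (A.4), MP assume
$$s,g,h\to0,\qquad ng^3\to\infty,\qquad nh\to\infty.\tag{2.1}$$
Assumption (A.4) holds whenever $s,g,h$ are negative powers of $n$ up to logarithmic factors. Below, $c$ and $C$ are positive constants that depend only on $f$ and $K$ and may change between occurrences.

## 3. The variance of the approximation

Write $K_h(x)=h^{-1}K(x/h)$, $K_h'=(K_h)'$, $f_h=K_h*f$ and $d_K=\int t^2K(t)\,dt$. Norms $\|\cdot\|$ and inner products refer to $L^2(f)$, or to $L^2(f\otimes f)$ for functions of two variables. For a function of $(x,y)$, the symbol $E_x$ denotes integration against $f(y)\,dy$ with $x$ fixed. Put
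$$F=s+2f,\quad D=s+2f_h,\quad a=\frac{2f_g'}{D},\quad b=\frac{2f_h'}{D},\quad J=\langle a,b\rangle,\quad r=\frac{ab-J}{I},$$
$$u(x,y)=\frac{K_g'(x-y)+K_g'(x+y)-2f_g'(x)}{D(x)},\qquad v(x,y)=\frac{K_h(x-y)+K_h(x+y)-2f_h(x)}{D(x)}.$$
We abbreviate $a_i=a(\varepsilon_i)$, $u_{ij}=u(\varepsilon_i,\varepsilon_j)$, and so on. Since $K$ is even and $K'$ is odd, the statistic of MP reads
$$\hat\theta_n^{\rm APPR}=\theta+\frac1J\Big[-\frac1{n^2}\sum^{\ne}_{i,j}(a_i+u_{ij})+\frac1{n^2}\sum^{\ne}_{i,j}a_ir_j+\frac1{n^3}\sum^{\ne}_{i,j,k}(a_i+u_{ij})v_{ik}\Big],\tag{3.1}$$
where the sums run over distinct indices.

**Proposition 1.** *Assume (A.1)–(A.3). Let $n\ge3$, and let $s,g,h>0$ be any numbers for which $J\neq0$. Put*
$$w(x,y)=u(x,y)-(1-2/n)a(x)v(x,y)-a(x)r(y),$$
$$H=\int\big[E_xu^2\,E_xv^2+(E_xuv)^2\big]f(x)\,dx.$$
*Then $E\hat\theta_n^{\rm APPR}=\theta$ and*
$$nJ^2\operatorname{Var}(\hat\theta_n^{\rm APPR})=\Big(1-\frac1n\Big)^2\|a\|^2+\frac{n-1}{n^2}\|w\|^2+\frac{(n-1)(n-2)}{n^4}H.\tag{3.2}$$

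The expansion of (3.2) involves the integrals
$$A=\int\frac{f^2}{F^2},\qquad B=\int\frac{(f')^2f^2}{F^4},\qquad Z=\int\frac{f^3}{F^4},\qquad I_s=\int\frac{4(f')^2f}{F^2}\le I,$$
and the terms
$$V_1=\frac{2A}{ng^3}\int(K')^2,\qquad V_2=\frac{8B}{nh}\int K^2,\qquad V_3=\frac{4Z}{n^2g^3h}\int(K')^2\int K^2.$$

**Theorem 1.** *Assume (A.1)–(A.4). Then $J\to I$, the statistic $\hat\theta_n^{\rm APPR}$ is unbiased, and*
$$\begin{aligned}n\operatorname{Var}(\hat\theta_n^{\rm APPR})={}&I^{-1}+I^{-2}(V_1+V_2+V_3+I-I_s)(1+o(1))\\&+\frac14g^4d_K^2I^{-2}\Big[\int\frac{(f''')^2}{f}-I^{-1}\Big(\int\frac{f'f'''}{f}\Big)^2\Big]\\&+h^2d_KI^{-2}\int\frac{(f'')^2}{f}+o(g^4+h^2).\end{aligned}\tag{3.3}$$
*If $V_1+V_2+V_3\to0$, then also*
$$\sqrt n(\hat\theta_n^{\rm APPR}-\theta)\to N(0,I^{-1})\quad\text{in distribution}.\tag{3.4}$$

The expansion of MP is (3.3) without $V_3$. They give each of $V_1$, $V_2$ and $I-I_s$ its own factor $1+o(1)$, which is equivalent because these terms are nonnegative. Thus, under (A.1)–(A.4), their expansion holds if and only if
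$$V_3=o(V_1+V_2+I-I_s+g^4+h^2).$$
The following bounds give a simple sufficient condition.

**Lemma 1.** *Under (A.2), for all small $s$,*
$$c\le A\le C|\log s|,\qquad c|\log s|\le B\le I/s,\qquad c\le Z\le A/s.$$

Hence $V_2$ and $V_3/V_1$ are both $O((nhs)^{-1})$, and we recover the published statements.

**Corollary 1.** *Assume (A.1)–(A.4) and $nhs\to\infty$. Then (3.3) holds without $V_3$. If also $A/(ng^3)\to0$, in particular if $ng^3/|\log s|\to\infty$, then (3.4) holds.*

MP introduce the condition $nhs\to\infty$ themselves, but only for the results that follow their Theorem 1. Corollary 1 covers their recommended rates, which are $g\asymp n^{-1/7}$, $h\asymp n^{-1/3}$ and $s\asymp n^{-13/21}$ up to logarithmic factors. With the same $s$, it covers their comparison cases $g=h\asymp n^{-1/5}$ and $g\asymp h\asymp n^{-1/7}$.

## 4. The role of the additional conditions in Section 3

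**Proposition 2.** *Assume (A.1) with $f$ standard normal, and let $K$ be any kernel satisfying (A.3). Each of the following choices satisfies (2.1).*

(i) *If $g=n^{-1/7}$, $h=n^{-1/3}$ and $s=n^{-2}$, then $n\operatorname{Var}(\hat\theta_n^{\rm APPR})\to\infty$, whereas the expansion of MP tends to $I^{-1}$.*

(ii) *If $ng^3=h^{-1}=(\log n)^{1/4}$ and $s=n^{-1/4}$, then $n\operatorname{Var}(\hat\theta_n^{\rm APPR})=O(1)$, whereas the expansion of MP tends to infinity.*

(iii) *If $ng^3=(\log n)^{1/4}$ and $h=s=n^{-1/4}$, then $\sqrt n(\hat\theta_n^{\rm APPR}-\theta)$ is not tight.*

In (i), (A.4) holds but $nhs\to0$. In (ii), $nhs\to\infty$ but (A.4) fails. In (iii), both conditions hold but $A/(ng^3)\to\infty$. So none of the three rate conditions can be deleted from Corollary 1, even if (2.1) is assumed. We do not claim that they are necessary for each individual sequence.

## 5. Proofs

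We take $\theta=0$. The notation $x_n\sim y_n$ means $x_n/y_n\to1$.

**Proof of Proposition 1.** All functions involved are bounded because $s>0$. Collecting the terms of (3.1) by the index $i$ gives $\hat\theta_n^{\rm APPR}=(nJ)^{-1}\sum_iW_i$, where
$$W_i=-\Big(1-\frac1n\Big)a_i-\frac1n\sum_{j\ne i}w_{ij}+\frac1{n^2}\sum^{\ne}_{j,k\ne i}u_{ij}v_{ik}.\tag{5.1}$$
The functions $a,u,w$ are odd in $x$, and $v$ is even in $x$. The functions $u,v,w$ are even in $y$. Replacing $\varepsilon_i$ by $-\varepsilon_i$ therefore changes the sign of $W_i$ and leaves every other $W_j$ unchanged. It also preserves the law of the sample. Hence $EW_i=0$ and $EW_iW_j=0$ for $i\ne j$, so the left side of (3.2) equals $EW_1^2$.

Condition on $\varepsilon_1=x$. Since $E_xu=E_xv=E_xw=0$, a product has conditional mean zero if some index other than 1 occurs in it exactly once. The three parts of $W_1$ in (5.1) are thus orthogonal. In the square of the second part, only the diagonal contributes. In the square of the third, the pair $(j,k)$ contributes only together with $(j,k)$ or $(k,j)$. This gives (3.2). □

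**Proof of Lemma 1.** Integration over $[-1,1]$ gives $A,Z\ge c$. The inequalities $f\le F$ and $s\le F$ give $B\le I/s$ and $Z\le A/s$. From $f/F\le\min(1,C_0e^{-C_1|x|}/s)$ we get $A\le C|\log s|$, a bound also stated by MP. Finally, by the Cauchy–Schwarz inequality,
$$\sqrt{AB}\ge\int_0^\infty\frac{-f'f^2}{F^3}=\int_0^{f(0)}\frac{t^2\,dt}{(s+2t)^3}\ge c|\log s|,$$
so that $B\ge c|\log s|$. □

**Proof of Theorem 1.** Put $\ell=|\log s|^{C_2}$, $\delta=\kappa(g+h)$ and $\eta=\delta\ell$. For large $n$ we have $\delta\le\eta$, and $\eta\to0$ by (A.4).

*Step 1: Local variation of $f$.* For $k=1,2$,
$$|f^{(k)}|\le C\ell(f+s^2).\tag{5.2}$$
For $|x|\le4|\log s|/C_1$ this is immediate from (A.2). For larger $|x|$ we have $|f^{(k)}(x)|\le Ce^{-C_1|x|/2}\le Cs^2$. Thus $\log(f+s^2)$ has Lipschitz constant $C\ell$. (MP argue similarly with $\log f$ for their formula (6.8).) Since $f+s^2\le F$, it follows that, uniformly in $x$ and $|y|\le\delta$,
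$$f(x+y)=f(x)+O(\eta)(f(x)+s^2),\qquad D(x)=F(x)(1+O(\eta)).\tag{5.3}$$

*Step 2: The first term of (3.2).* Write $\phi_n\Rightarrow\phi$ if $\phi_n\to\phi$ pointwise and $|\phi_n(x)|$ is bounded by a fixed polynomial in $|x|$. This convergence is preserved by sums and products, and it implies convergence in $L^2(f)$. Clearly $b_0:=2f'/F\Rightarrow f'/f$. For $t\in\{g,h\}$ and $k\in\{0,1\}$, Taylor's formula gives
$$\frac{2(f_t^{(k)}-f^{(k)})}{t^2D}\Rightarrow\frac{d_K}2\,\frac{f^{(k+2)}}f.\tag{5.4}$$
The polynomial bound holds because $|f^{(k+2)}(x+y)|\le C(1+|x|^{C_2})D(x)$ for $|y|\le\delta$, by (A.2) and (5.3). Apply (5.4) to the identities
$$b-b_0=\frac{2(f_h'-f')}D-b_0\frac{2(f_h-f)}D,\qquad a-b=\frac{2(f_g'-f')}D-\frac{2(f_h'-f')}D.$$
We find that $a,b\Rightarrow f'/f$, so $J\to I$ and $\|r\|=O(1)$. We also find that, in $L^2(f)$,
$$b-b_0=\tfrac12h^2d_K(f''/f)'+o(h^2),\qquad a-b=\tfrac12g^2d_Kf'''/f+o(g^2)+O(h^2).\tag{5.5}$$
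Since $\|b_0\|^2=I_s$, an integration by parts yields
$$\|b\|^2=I_s+\langle b-b_0,b+b_0\rangle=I_s-h^2d_K\int\frac{(f'')^2}f+o(h^2).\tag{5.6}$$

The functions $a$ and $a-b$ have the same component orthogonal to $b$. By Pythagoras' theorem,
$$\frac{\|a\|^2}{J^2}=\frac1{\|b\|^2}+\frac1{J^2}\Big[\|a-b\|^2-\frac{\langle a-b,b\rangle^2}{\|b\|^2}\Big].$$
Here $\|b\|^{-2}=I^{-1}+I^{-2}(I-\|b\|^2)(1+o(1))$. Insert (5.6) in this expression and (5.5) in the bracket, and note that $g^2h^2+h^4=o(h^2)$. The result is that $\|a\|^2/J^2$ equals the right side of (3.3) without $V_1+V_2+V_3$.

*Step 3: The other terms of (3.2).* One covariance formula handles both. Let $P,Q\in\{K_g',K_h\}$, let $N=(\int P^2\int Q^2)^{1/2}$, and let $Y$ have density $f$. The covariance of $P(x-Y)+P(x+Y)$ and $Q(x-Y)+Q(x+Y)$ is
$$2\int P(y)Q(y)f(x-y)\,dy+2\int P(x-y)Q(x+y)f(y)\,dy-4(P*f)(x)(Q*f)(x).$$
We apply (5.3) and the Cauchy–Schwarz inequality. The first term is $2f\int PQ+O(N\eta)(f+s^2)$. The second is $O(N)$ and vanishes for $|x|>\delta$. The third is $O(N\delta)(f+s^2)^2$. So the covariance is $2f\int PQ+O(Ne)$, uniformly in $x$, where
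$$e(x)=\eta(f(x)+s^2)+1(|x|\le\delta).$$
Put $\alpha^2=g^{-3}\int(K')^2$ and $\beta^2=h^{-1}\int K^2$. Since $\int K_g'K_h=0$ by parity, division by $D^2$ gives
$$E_xu^2=\alpha^2\frac{2f+O(e)}{F^2},\qquad E_xv^2=\beta^2\frac{2f+O(e)}{F^2},\qquad E_xuv=\alpha\beta\frac{O(e)}{F^2}.\tag{5.7}$$

Before integrating, we check that $B^*:=\int a^2f^2/F^2\sim4B$. By (5.2) and (5.3), $|f_g'-f'|\le C\eta F$, and so $a=(1+O(\eta))b_0+O(\eta)$ uniformly. The triangle inequality gives $\sqrt{B^*}=2\sqrt B(1+O(\eta))+O(\eta\sqrt A)$. This suffices, because $A\le CB$ by Lemma 1.

Now $s\le F$, while $a$ and $1/F$ are uniformly bounded on $[-\delta,\delta]$. Therefore
$$\int\frac{fe}{F^2}\le C\eta(A+1),\qquad\int\frac{a^2fe}{F^2}\le C\eta(B^*+1),\qquad\int\frac{f(fe+e^2)}{F^4}\le C\eta(Z+1).$$
By Lemma 1 these are $o(A)$, $o(B)$ and $o(Z)$, respectively. Integrating (5.7), and using $2|a|\alpha\beta\le\alpha^2+a^2\beta^2$ for the inner product, we obtain
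$$\|u\|^2\sim nV_1,\qquad\|av\|^2\sim nV_2,\qquad\langle u,av\rangle=o(nV_1+nV_2),\qquad H\sim n^2V_3.\tag{5.8}$$

The remaining part $a(x)r(y)$ of $w$ has bounded norm, whereas $nV_1\to\infty$. Hence $\|w\|^2\sim n(V_1+V_2)$. The factor $(1-1/n)^2$ in (3.2) causes an error $O(1/n)=o(V_1)$. Dividing (3.2) by $J^2$ and using Step 2 proves (3.3).

*Step 4: Normality.* The variables $W_i/J-\psi(\varepsilon_i)/I$ have the same parities as the $W_i$, so they are orthogonal too. Moreover, $EW_1\psi(\varepsilon_1)=-(1-1/n)\langle a,\psi\rangle\to I$. Consequently
$$E\Big[\sqrt n\,\hat\theta_n^{\rm APPR}-\frac1{I\sqrt n}\sum_i\psi(\varepsilon_i)\Big]^2=E\Big[\frac{W_1}J-\frac{\psi(\varepsilon_1)}I\Big]^2=n\operatorname{Var}(\hat\theta_n^{\rm APPR})-I^{-1}+o(1).$$
If $V_1+V_2+V_3\to0$, this tends to zero by (3.3), since $I_s\to I$. The central limit theorem for the $\psi(\varepsilon_i)$ gives (3.4). □

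**Proof of Proposition 2.** (i) Theorem 1 applies. The set $\{s\le f\le2s\}$ has length at least $c(\log n)^{-1/2}$. Hence $Z\ge cs^{-1}(\log n)^{-1/2}$ and $V_3\ge cn^{16/21}(\log n)^{-1/2}\to\infty$. On the other hand, $A\le C\log n$, and $B\le C\ell^2A$ by (5.2). Thus $V_1+V_2\to0$.

(ii) The set $\{f\ge s\}$ has length at least $c(\log n)^{1/2}$. Hence $A\ge c(\log n)^{1/2}$ and $V_1\to\infty$.

To bound the true variance, note that
$$\frac{f_h(x)}{f(x)}=\int K(t)e^{htx-h^2t^2/2}\,dt\ge ce^{ch|x|}.$$
Since $g=o(h)$, we get $f(x+y)\le f(x)e^{\kappa g|x|}\le Cf_h(x)$ for $|y|\le\kappa g$ and large $n$. Together with $|f_t'(x)|\le(|x|+\kappa t)f_t(x)$, this gives $|a|+|b|\le C(1+|x|)$. By dominated convergence, $J\to I$ and $\|a\|+\|r\|=O(1)$. Furthermore,
$$E_xu^2\le\frac{Cf_h}{g^3D^2}\le\frac C{g^3f_h},\qquad E_xv^2\le\frac{Cf_h}{hD^2}\le\frac C{hs}\le Cn.$$
As $(E_xuv)^2\le E_xu^2E_xv^2$, formula (3.2) yields
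$$n\operatorname{Var}(\hat\theta_n^{\rm APPR})\le C+\frac C{ng^3}\int\frac f{f_h}\le C+\frac C{ng^3h}=O(1).$$

(iii) Here (A.4) holds, so (5.8) is available. We have $V_1\to\infty$ as in (ii), and $V_2+V_3\to0$ by Lemma 1. Put $T=n^{-3/2}\sum^{\ne}_{i,j}u_{ij}$. By the argument for Proposition 1,
$$ET^2=(n-1)n^{-2}\|u\|^2\sim V_1.$$
By the same argument, the second moment of $J\sqrt n\,\hat\theta_n^{\rm APPR}+T$ is the right side of (3.2) with $w-u$ in place of $w$. This is bounded by (5.8). It remains to show that $T$ is not tight.

Expand $ET^4$. Since $u$ has mean zero in each argument, only products in which no index occurs exactly once contribute. If such a product has four distinct indices, its factors form a 4-cycle or two double edges on these indices. In both cases it splits into two products of two independent factors, so its mean is at most $\|u\|^4$ by the Cauchy–Schwarz inequality. There are $O(n^3)$ products with fewer indices. By Hölder's inequality, each has mean at most
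$$Eu_{12}^4\le Cs^{-2}g^{-4}\|u\|^2\le Cn\|u\|^4,$$
where we used $\|u\|^2\ge cg^{-3}$ and $s^{-2}g^{-1}\le n$. Hence $ET^4\le Cn^{-2}\|u\|^4\le C(ET^2)^2$.

The Paley–Zygmund inequality states that $P(\xi>\frac12E\xi)\ge(E\xi)^2/(4E\xi^2)$ for $\xi\ge0$ with $0<E\xi^2<\infty$. With $\xi=T^2$ it gives $P(T^2>\frac12ET^2)\ge c$. Since $ET^2\to\infty$, the sequence $T$ is not tight. □
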